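# Counting Corrupted Gradients in Aspis with a Single Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Aspis scheme for distributed training assigns a gradient task to every set of $r$ workers and compares their answers to expose Byzantine behavior. The main theorem of Konstantinidis, Vaswani and Ramamoorthy states that $q$ colluding adversaries can corrupt at most $\frac12\binom{2q}{r}$ tasks, and that disagreeing with one fixed set of honest workers attains this number.

In this work, we prove the theorem with a single injection. Each corrupted task is determined by an unordered pair of subsets of $\{1,\dots,q\}$ of total size $r$, and the optimal attack uses every such pair. No sum has to be formed or evaluated. The same injection also covers tasks that are lost to ties or have no remaining worker.

## I. Introduction and Background

In distributed training, a *parameter server* (PS) splits a batch of data into *files* and asks workers for the gradient of each file. Some workers may be *Byzantine* and return arbitrary vectors. Replicating the files lets the PS vote on each one, and it also shows which workers contradict each other.

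Aspis [1], [2] uses both effects. An adversary that contradicts too many workers is exposed, so the damage from those that stay hidden does not grow with the cluster. Theorem 1 of [2] determines this damage exactly. Our purpose is to give a simpler proof of that theorem.

## II. Related Work and Summary of Contributions

### A. Related Work

One group of defenses relies on *redundancy*. DRACO [3] recovers the exact gradient when $r\ge 2q+1$. DETOX [4] and ByzShield [5] use fewer copies and tolerate some corrupted files. Another line of work [6]–[8] obtains exact recovery with fewer copies by letting the PS compute some tasks itself.

A second group relies on *detection*. Liang and Vaidya [9], for example, maintain a graph of trust for Byzantine consensus and isolate any processor that loses more edges than there can be faults. They also note that a large set of mutually consistent processors may contain faulty ones.

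The closest work is the proof of the theorem in [1], [2], which is the only earlier proof we know. It sorts corrupted files by the number of colluding workers, applies a union bound, and bounds each class by a product of binomial coefficients. It then evaluates the sum through Vandermonde's identity and a symmetry of the summands. For achievability, it checks that each inequality can be an equality.

We take two ideas from that proof: the optimal attack, and the observation that outvoted workers belong to the disagreement sets of those who outvote them. Counting subsets of two copies of a set is the classical idea behind Vandermonde's identity, and our factor $\frac12$ reflects the same symmetry as theirs.

### B. Contributions

- We prove both parts of [2, Theorem 1] by describing each corrupted file through the disagreement list of *one* adversary. The classes, the union bound, the summation and the equality checks all disappear. The proof uses no outside result.
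- We show that the same description bounds *all* files that the PS fails to recover, including those on which the adversaries do not agree with each other.
- We show by two examples that the conventions under which [2] counts corrupted files cannot be dropped.

## III. Distributed Training Formulation

We consider one iteration with workers $\mathcal U=\{U_1,\dots,U_K\}$. As in [2], the redundancy $r>1$ is odd and $r'=(r+1)/2$. We write $[q]=\{1,\dots,q\}$.

**Task assignment:** There are $f=\binom Kr$ files, one for each $r$-subset of $\mathcal U$. We identify a file $F$ with the set of workers that process it.

**Training:** Every worker in $F$ returns a vector for $F$. Two workers *disagree* if they return different vectors on at least one common file. The *disagreement set* $D_i$ consists of all workers that disagree with $U_i$. We regard it as a list, in increasing order of index.

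## IV. Adversarial Attack Models

A set $A$ of $q<K/2$ workers is adversarial. These workers know the protocol, may collude, and may return anything. The honest workers $H=\mathcal U\setminus A$ always return the true gradient. Since adversaries may behave honestly, this includes the case of fewer than $q$ of them. For the analysis we take $A=\{U_1,\dots,U_q\}$ and identify it with $[q]$.

The following strategy is from [1], [2].

**Fixed-set attack:** Choose $D\subset H$ with $|D|=q$. A file is *targeted* if it lies in $A\cup D$ and has more members in $A$ than in $D$. On each targeted file, the adversaries return a common wrong vector. On all other files they return the true gradient.

## V. Defense Strategy in Aspis

### A. Detection Rule

Let $\mathbf G$ be the graph on $\mathcal U$ that joins two workers if they do not disagree. Following [2, Section V-A], the PS *flags* workers by two tests.

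1. *Degree test:* $U_i$ is flagged if $|D_i|>q$, that is, if its degree is less than $K-q-1$.
2. *Clique test:* If $\mathbf G$ has a unique maximum clique, the workers outside it are flagged. Otherwise this test is inconclusive.

A file is *corrupted* if at least $r'$ unflagged adversaries return the same wrong vector on it. This is the quantity counted in [2, Section V-A2 and Appendix]. There, corruption requires a colluding majority, and each of its members satisfies $|D_i|\le q$ in order to avoid detection.

### B. Resilience Against Optimal Attacks

The proof of the following theorem is in Appendix A.

**Theorem 1** ([2, Theorem 1])**.** *For the Aspis assignment and detection rule with $q<K/2$ adversaries, the maximum number of corrupted files over all adversarial strategies is*
$$c_{\max}^{(q)}=\frac12\binom{2q}{r}.$$
*The fixed-set attack attains this maximum.*

The proof gives each corrupted file a label, as in the next example.

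**Example 1.** Let $q=r=3$, and let $U_1$ be unflagged with $D_1=(U_4,U_6,U_7)$. Suppose that $U_1$ and $U_2$ corrupt the file $\{U_1,U_2,U_6\}$. We record the majority as $\{1,2\}$. We record the outvoted worker as $\{2\}$, its position in the list of the first member of the majority. The unordered pair $\{\{1,2\},\{2\}\}$ identifies the file.

### C. Recovery by the Parameter Server

A file can also be lost without being corrupted. Removing workers may leave a tie or leave nobody, and adversaries may prevent a majority by returning different wrong vectors. The next result, proved in Appendix B, shows that counting these files does not increase the worst case.

**Theorem 2.** *Suppose the PS removes the workers that fail the degree test. For each file, it outputs the vector returned by more than half of that file's remaining workers, if there is one. Then, under every strategy, it outputs the true gradient on all but at most $\frac12\binom{2q}{r}$ files.*

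*The same holds if, whenever $\mathbf G$ has a unique maximum clique and its size is exactly $K-q$, the PS takes its values from that clique instead of voting. Both bounds are attained.*

**Remark 1.** The aggregation pseudocode in [2, Algorithm 2] is more permissive than the analysis in that paper. Its vote does not exclude workers that fail the degree test. It also accepts a single answer from a unique maximum clique of any size. If the pseudocode is run literally, either feature can produce more than $\frac12\binom{2q}{r}$ wrong outputs, as the next two examples show. Theorem 1 must therefore be read with the conventions of its original proof, given in Section V-A. Theorem 2 gives aggregation rules for which the bound covers every output.

**Example 2.** Let $(K,q,r)=(15,3,3)$, so the bound is $10$. Workers $U_1,U_2$ return a common wrong vector on the $13$ files containing both. Worker $U_3$ returns a wrong vector on $\{U_1,U_3,U_4\}$, and all other answers are correct. The maximum cliques are $H$ and $(H\setminus\{U_4\})\cup\{U_3\}$, so the clique test is inconclusive. A vote that ignores the degree test is wrong on $13$ files.

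**Example 3.** Let $(K,q,r)=(15,4,3)$, so the bound is $28$. Choose $D\subset H$ with $|D|=3$. The adversaries return a common wrong vector on each of their files inside $A\cup D$ and answer correctly elsewhere. The disagreeing pairs are exactly those in $A\times D$. Everyone passes the degree test, and $\mathcal U\setminus D$ is the unique maximum clique. A PS that accepts any answer from this clique is wrong on $\binom73-1=34$ files.

## VI. Conclusions and Future Work

The number $\frac12\binom{2q}{r}$ counts unordered pairs of subsets of $[q]$ of total size $r$. No attack corrupts two files with the same pair, and the fixed-set attack corrupts one file for every pair. The upper bound does not require every $r$-subset to be a file. It would be interesting to determine how many pairs can occur for sparse assignments, such as the block designs of Aspis+ [2].

## VII. Appendix

### A. Proof of Theorem 1

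A *label* is an unordered pair $\{X,Y\}$ of subsets of $[q]$ with $|X|+|Y|=r$. An ordered pair of this kind is a choice of $r$ elements from two copies of $[q]$, and $|X|\ne|Y|$ because $r$ is odd. Hence there are $\frac12\binom{2q}{r}$ labels.

*Upper bound.* Given a corrupted file $F$, let $X\subseteq[q]$ be the set of all workers that return its majority value, and let $a$ be the least unflagged member of $X$. The other workers of $F$ appear in the list $D_a$, which has length at most $q$. Let $Y\subseteq[q]$ be the set of their positions. The label $\{X,Y\}$ determines $F$: the larger set is $X$, the set $X$ determines $a$, and $Y$ selects the rest of $F$ from $D_a$. So there are at most as many corrupted files as labels.

*Achievability.* If $q<r'$ there are no labels, so let $q\ge r'$ and consider the fixed-set attack. There is one targeted file for each label, obtained by reading the larger set as positions in $A$ and the smaller as positions in $D$. Every pair in $A\times D$ shares a targeted file and so disagrees, while no other pair disagrees. Thus every $|D_i|\le q$, and $\mathbf G$ has two maximum cliques, $\mathcal U\setminus A$ and $\mathcal U\setminus D$. Nobody is flagged, so every targeted file is corrupted. ∎

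### B. Proof of Theorem 2

Honest workers disagree only with adversaries, so none of them is removed. Let $F$ be a file on which the vote does not output the true gradient. Let $T$ be the set of its remaining workers that return the true gradient, and put $X=F\setminus T\subseteq[q]$.

At least $|T|$ remaining workers answer wrongly on $F$, since otherwise $T$ would win the vote. Hence $|X|\ge|T|$, and the inequality is strict because $r$ is odd.

If $T$ is empty, put $Y=\emptyset$. Otherwise $X$ contains a remaining worker, and we let $a$ be the least one. This worker answers wrongly on $F$, so $T\subseteq D_a$, where $|D_a|\le q$. Let $Y$ be the set of positions of $T$ in $D_a$. In both cases the label $\{X,Y\}$ determines $F$ as in Appendix A, which proves the bound for the vote.

A unique maximum clique of size $K-q$ equals $H$, because $H$ is a clique of that size. Taking values from it loses only the files $F\subseteq A$, and these have the distinct labels $\{F,\emptyset\}$. This proves the second bound.

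Both bounds are zero if $q<r'$. If $q\ge r'$, the fixed-set attack leaves two maximum cliques and causes no removals. Both rules then vote, and they fail on every targeted file. ∎
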